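# The cost of the quasi-Newton condition: complexity of variable metric methods with exact line search in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Worst-case iteration bounds are derived for the whole class of variable metric methods that satisfy the quasi-Newton condition and use exact line searches, whatever their update and memory. The objective function is convex with a Lipschitz continuous gradient.

For uniformly convex functions of two variables with condition number $\kappa$, every method of the class is accelerated. It reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\,\log(2\kappa)\log(2\kappa/\varepsilon))$ iterations, without restarts and without knowing $\kappa$. This covers the unmodified BFGS, DFP and limited-memory BFGS methods. In every fixed dimension $N\ge2$, the best exponent of $\kappa$ among methods of the class whose steps lie in the span of the observed gradients is exactly $1/2$.

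Without uniform convexity, no method of the class that starts with a steepest descent step is accelerated. In every dimension $N\ge2$, its worst-case error after $k$ iterations is at least of order $1/k$. The memoryless DFP method attains this order whenever the exact steps exist.

**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, quasi-Newton condition, exact line search, worst-case complexity.

## 1 Introduction

In this report we ask how much can be gained, in the worst case, by changing the update of a variable metric (VM) method while keeping the quasi-Newton condition.

A VM method for minimizing $f:\mathcal R^N\to\mathcal R$ produces points $x_{k+1}=x_k+s_k$ with $s_k=t_kd_k$ and $d_k=-H_kg_k$. Here $g_k=\nabla f(x_k)$, and $H_k$ is symmetric positive definite. We write

$$f_k=f(x_k),\qquad y_k=g_{k+1}-g_k,\qquad b_k=s_k^Ty_k,\qquad V_k=I-(1/b_k)s_ky_k^T .$$

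We require only the quasi-Newton condition, possibly scaled, and an exact line search:

$$H_{k+1}y_k=\varrho_ks_k,\quad \varrho_k>0,\qquad\qquad g_{k+1}^Ts_k=0. \tag{1.1}$$

The limited-memory (LM) BFGS method [12] obtains the first relation from the quasi-product update

$$Q(H;s,y)=\frac{ss^T}{s^Ty}+\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big). \tag{1.2}$$

Vlček and Lukšan [19] generalize this update in two directions, through the Broyden parameter and through vectors from the preceding iteration. Their experiments show that the new parameters can save work, but their convergence theory does not say how large the saving can be. With exact line search, (1.1) covers their Algorithms 4.1 and 4.4 and their full-memory update (3.1), for all admissible parameter choices. Their Algorithms 4.2, 4.3 and 4.5 need not satisfy (1.1).

We use two assumptions. Throughout, $f^*$ is the minimum value, $\delta_k=f_k-f^*$, and $C,C_1,c$ denote positive absolute constants.

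**Assumption 1.1.** *Function $f$ is convex, attains its minimum and has an $L$-Lipschitz gradient. Every $x$ with $f(x)\le f_0$ is within distance $R$ of a minimizer.*

**Assumption 1.2.** *Function $f$ has an $L$-Lipschitz gradient, and $f-\mu|\cdot|^2/2$ is convex for some $\mu>0$. We put $\kappa=L/\mu$.*

Under these assumptions the steepest descent method has error $O(LR^2/k)$ and needs $O(\kappa\log(1/\varepsilon))$ iterations, respectively. Accelerated methods improve this to $O(LR^2/k^2)$ and $O(\sqrt\kappa\log(1/\varepsilon))$, see [13].

For VM methods with exact line search, convergence goes back to Powell [15] and Dixon [6]. The explicit global linear rate of Jin, Jiang and Mokhtari [9] for the BFGS method has, after a transient phase, a factor $1-\Theta(1/\kappa)$. The bounds of Das Gupta et al. [2] for nonlinear conjugate gradient methods are no better than those for steepest descent. Ding et al. [5] study the BFGS method with Wolfe steps on convex functions and give a lower bound whose dimension grows with the number of iterations. Karimi and Vavasis [10] obtain accelerated bounds by combining conjugate gradient steps with steps of an accelerated method. The case of two variables was studied by Powell [17], who proved a convergence result without convexity. We know of no earlier accelerated worst-case bound for an unmodified VM method on the full class of Assumption 1.2, even for $N=2$.

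Our results for the class (1.1) are as follows.

- Under Assumption 1.2 with $N=2$, **every** method reaches $\delta_k\le\varepsilon\delta_0$ in $O(\sqrt\kappa\log(2\kappa)\log(2\kappa/\varepsilon))$ iterations (Theorem 3.1).
- Under Assumption 1.2 with any $N\ge2$, methods whose steps lie in the span of the observed gradients need $\Omega(\sqrt\kappa)$ iterations in the worst case (Theorem 4.1). One such method, which uses $\mu$ and $L$, needs $O(N\sqrt\kappa\log(2\kappa)\log^2(2\kappa/\varepsilon))$ iterations (Theorem 5.2).
- Under Assumption 1.1 with any $N\ge2$, **no** method with $d_0=-g_0$ has worst-case error below $cLR^2/k$ (Theorem 4.2). The memoryless DFP method has error at most $2LR^2/k$ whenever its exact steps exist (Theorem 5.1).

Thus the two forms of acceleration, which usually come together, separate under the quasi-Newton condition.

In Section 2 we reduce (1.1) to conditions on the iterates alone. Section 3 contains the main argument, which counts iterations by packing triangles in the plane of gradients. Lower bounds are given in Section 4 and matching methods in Section 5. Section 6 lists the limits of the results.

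## 2 Conjugate runs and the quasi-product form

We call a finite or infinite sequence $x_0,x_1,\dots$ a *conjugate run* if

$$g_k^Ts_k<0,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0 \tag{2.1}$$

whenever the terms are defined. We call it a *span run* if moreover $s_k\in\operatorname{span}\{g_0,\dots,g_k\}$ for all $k$. The Hestenes–Stiefel and Polak–Ribière methods with exact line search generate span runs. So do the Broyden class and the LM BFGS method when their initial matrices are multiples of $I$.

The passage from (1.1) to (2.1) is classical and underlies the nonconvex counterexamples in [16], [1], [4]. The next lemma shows that nothing is lost in this passage.

**Lemma 2.1.** *Every VM method satisfying (1.1) generates a conjugate run. Conversely, every conjugate run is generated, with $t_k=1$, by symmetric positive definite matrices satisfying (1.1), namely*

$$H_0=Q(I;s_0,-g_0),\qquad H_{k+1}=Q\big(Q(I;s_{k+1},-g_{k+1});\,s_k,y_k\big).$$

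**Proof.** (i) Positive definiteness gives $g_k^Ts_k<0$, and (1.1) gives $y_k^Td_{k+1}=-\varrho_ks_k^Tg_{k+1}=0$.

(ii) If $s^Ty>0$, update (1.2) preserves positive definiteness and its result maps $y$ to $s$. By (2.1), all pairs used above have this property. In particular $H_{k+1}y_k=s_k$, and $\bar H=Q(I;s_{k+1},-g_{k+1})$ satisfies $\bar Hg_{k+1}=-s_{k+1}$. Since $s_k^Tg_{k+1}=0$, we have $V_k^Tg_{k+1}=g_{k+1}$. Hence $H_{k+1}g_{k+1}=-V_ks_{k+1}=-s_{k+1}$. □

For a conjugate run we have $b_k=-g_k^Ts_k>0$. We denote

$$\gamma_k=|g_k|,\qquad D_k=f_k-f_{k+1},\qquad \chi_k=\frac{b_k}{\gamma_k|s_k|}\in(0,1],$$

so that $\chi_k$ is the cosine of the angle between $s_k$ and $-g_k$. The standard inequalities for smooth convex functions [13, Section 2.1], together with $g_{k+1}^Ts_k=0$, give

$$b_k\ge D_k\ge\frac{|y_k|^2}{2L},\qquad b_k\ge\frac{|y_k|^2}{L}. \tag{2.2}$$

Under Assumption 1.2 they also give

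$$D_k\ge\frac\mu2|s_k|^2,\qquad b_k\ge\mu|s_k|^2,\qquad 2\mu\delta_k\le\gamma_k^2\le2L\delta_k. \tag{2.3}$$

After an exact step, the DFP update of $I$ yields the direction

$$d_{k+1}=-g_{k+1}+\frac{y_k^Tg_{k+1}}{|y_k|^2}\,y_k. \tag{2.4}$$

**Lemma 2.2.** *Let $g_k^Ts_k<0$, $g_{k+1}^Ts_k=0$ and $g_{k+1}\ne0$. Then (2.4) is a descent direction orthogonal to $y_k$, and a step along it satisfies*

$$\chi_{k+1}\ge\frac{b_k}{|s_k||y_k|}=\chi_k\frac{\gamma_k}{|y_k|}. \tag{2.5}$$

*If $N=2$, every conjugate run uses the directions (2.4), and equality holds in (2.5).*

**Proof.** Vector (2.4) is the projection of $-g_{k+1}$ on $y_k^\perp$. Therefore $\chi_{k+1}$ is the sine of the angle between $g_{k+1}$ and $y_k$, which equals $\operatorname{dist}(y_k,\operatorname{span}\{g_{k+1}\})/|y_k|$. The unit vector $s_k/|s_k|$ is orthogonal to $g_{k+1}$. So this distance is at least $b_k/|s_k|>0$, with equality for $N=2$. For $N=2$, the subspace $y_k^\perp$ is a line, which leaves no other direction. □

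In particular, for a uniformly convex function of two variables, a conjugate run is determined by $x_0$ and the first direction.

## 3 Uniformly convex functions of two variables

In this section $N=2$, Assumption 1.2 holds, and $x_0,\dots,x_K$ is a conjugate run with nonzero gradients. The first direction is arbitrary.

**Theorem 3.1.** *Let $0<\varepsilon<1$. If $\delta_K\ge\varepsilon\delta_0$, then*

$$K\le C\sqrt\kappa\,\log(2\kappa)\,\log(2\kappa/\varepsilon).$$

The gradient map is a bijection of $\mathcal R^2$. We can therefore attach to each vector $p$ its *level*

$$\Phi(p)=f\big((\nabla f)^{-1}(p)\big).$$

We will show that, for suitable $k$, three consecutive gradients enclose a triangle of substantial area on which $\Phi$ stays close to $f_k$. Triangles belonging to well separated levels cannot overlap, and this limits their number.

We call an index $k\in\{1,\dots,K-2\}$ *regular* if

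$$|y_k|\ge\gamma_{k+1}/4,\qquad\gamma_k\le3\gamma_{k+1},\qquad\gamma_{k+2}\le3\gamma_{k+1}. \tag{3.1}$$

For such $k$ we put

$$E_k=f_k-f_{k+2},\qquad\beta_k=100(E_k+12b_k),$$

$$T_k=\Big\{\sum_{i=0}^2\alpha_ig_{k+i}:\ \sum_{i=0}^2\alpha_i=1,\ \ \alpha_i\ge\tfrac14\Big\},$$

and we denote the area of $T_k$ by $|T_k|$.

**Lemma 3.1.** *Let $k$ be regular. Then $|\Phi(p)-f_k|\le\beta_k$ for all $p\in T_k$, and*

$$E_k\ge\frac{\gamma_{k+1}^2}{32L},\qquad\beta_k\le51200\,\frac{|T_k|}{\gamma_{k+1}}\sqrt{\frac{2E_k}{\mu}}. \tag{3.2}$$

**Proof.** (i) Both $g_{k+2}$ and $y_k\neq0$ are orthogonal to $s_{k+1}\ne0$. Thus, by (3.1),

$$g_{k+2}=\lambda y_k,\qquad|\lambda|\le12. \tag{3.3}$$

For $i=0,1,2$, define the nonnegative functions

$$e_i(x)=f(x)-f_{k+i}-g_{k+i}^T(x-x_{k+i}).$$

By (2.1) and (3.3),

$$e_0(x_k)=0,\qquad e_1(x_k)=D_k,\qquad e_2(x_k)=E_k+\lambda b_k.$$

All three values lie in $[0,B]$, where $B=E_k+12b_k$.

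(ii) Let $p=\sum\alpha_ig_{k+i}\in T_k$, and let $u$ satisfy $\nabla f(u)=p$. The convex function $\sum\alpha_ie_i$ has gradient $\nabla f-p$, so $u$ minimizes it. Hence $\sum\alpha_ie_i(u)\le B$, which gives $0\le e_i(u)\le4B$ for each $i$.

By (3.3), the function $e_2-\lambda e_1+\lambda e_0$ has gradient $\nabla f$. It therefore differs from $f$ by a constant, and

$$|\Phi(p)-f_k|=|f(u)-f(x_k)|\le(1+2|\lambda|)\,4B\le100B=\beta_k.$$

(iii) Let $A=|\det(y_k,g_{k+1})|$. By (3.3), the triangle with vertices $g_k,g_{k+1},g_{k+2}$ has area

$$\tfrac12|\det(y_k,\lambda y_k-g_{k+1})|=A/2.$$

Set $T_k$ is similar to it with ratio $1/4$, so $|T_k|=A/32$. The relations $g_{k+1}\perp s_k$ and $y_k\perp s_{k+1}$ give two expressions for $A$:

$$A=\gamma_{k+1}\frac{b_k}{|s_k|}=|y_k|\frac{b_{k+1}}{|s_{k+1}|}. \tag{3.4}$$

By (2.2) and (2.3) we have $b_j/|s_j|\ge\sqrt{\mu b_j}\ge\sqrt{\mu D_j}$. One of $D_k,D_{k+1}$ is at least $E_k/2$. So (3.4) and (3.1) give $A\ge(\gamma_{k+1}/4)\sqrt{\mu E_k/2}$. With $w=\sqrt{2E_k/\mu}$, this reads

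$$E_k\le4Aw/\gamma_{k+1}.$$

Since $|s_k|\le w$ by (2.3), the first expression in (3.4) gives $b_k\le Aw/\gamma_{k+1}$. Thus $\beta_k\le1600Aw/\gamma_{k+1}$, which is the second inequality in (3.2). The first follows from $E_k\ge D_k\ge|y_k|^2/(2L)$ and (3.1). □

**Lemma 3.2.** *For every $\Gamma>0$, at most $C_1\sqrt\kappa$ regular indices satisfy $\Gamma\le\gamma_{k+1}<2\Gamma$.*

**Proof.** (i) Fix $\Theta>0$, and let $\mathcal I$ be the set of those indices of the statement for which $\Theta\le E_k<2\Theta$. Consider the intervals $J_k=[f_k-\beta_k,f_k+\beta_k]$, $k\in\mathcal I$.

We use the Vitali selection: repeatedly choose a longest interval disjoint from those already chosen. This gives $\mathcal I'\subset\mathcal I$ such that the intervals $J_k$, $k\in\mathcal I'$, are disjoint, and their concentric threefold enlargements cover all $J_k$, $k\in\mathcal I$.

By Lemma 3.1, $\Phi(T_k)\subset J_k$. Hence the triangles $T_k$, $k\in\mathcal I'$, are disjoint. By (3.1), they lie in the disc of radius $6\Gamma$ about the origin. From (3.2) we obtain

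$$\operatorname{length}\Big(\bigcup_{k\in\mathcal I}J_k\Big)\le6\sum_{k\in\mathcal I'}\beta_k\le6\cdot51200\cdot\frac{36\pi\Gamma^2}{\Gamma}\cdot2\sqrt{\frac\Theta\mu}=C'\,\Gamma\sqrt{\frac\Theta\mu},$$

where $C'$ is an absolute constant.

(ii) For $k\in\mathcal I$, the open interval $(f_{k+2},f_k)$ lies in $J_k$ and has length at least $\Theta$. No point belongs to more than two of these intervals. Therefore

$$\#\mathcal I\le\frac{2C'\,\Gamma}{\sqrt{\mu\Theta}}.$$

(iii) By the first inequality in (3.2), the values $\Theta=2^j\Gamma^2/(32L)$, $j\ge0$, account for all indices of the statement. Their number is thus at most $2C'\sqrt{32\kappa}\,\sum_{j\ge0}2^{-j/2}$. □

It remains to show that regular indices cannot be rare.

**Lemma 3.3.** *Let $K\ge3$ and $\delta_K\ge\varepsilon\delta_0$, and let $n$ be the number of regular indices. Then*

$$K-2\le(n+1)(1+2\log_2\kappa)+\log_2(\kappa/\sqrt\varepsilon).$$

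**Proof.** (i) Put $P_k=\gamma_k/\chi_k$ for $1\le k\le K-1$. By (2.2) and (2.3), $b_k\ge|s_k||y_k|/\sqrt\kappa$. So Lemma 2.2 gives $\chi_k\ge1/\sqrt\kappa$ for $k\ge1$. Since $\delta_k$ decreases, (2.3) gives $\gamma_j\le\sqrt\kappa\,\gamma_i$ for $i\le j$. Using also the equality in (2.5), we get

$$\gamma_k\le P_k\le\sqrt\kappa\,\gamma_k,\qquad P_j\le\kappa P_i\ \ (i\le j),\qquad\frac{P_{k+1}}{P_k}=\frac{\gamma_{k+1}|y_k|}{\gamma_k^2}. \tag{3.5}$$

(ii) Call $k$ *contracting* if it violates the first or the second condition in (3.1). In the first case $|y_k|<\gamma_{k+1}/4$ and $\gamma_k>3\gamma_{k+1}/4$. In the second case $\gamma_{k+1}<\gamma_k/3$ and $|y_k|<4\gamma_k/3$. In both cases (3.5) gives

$$P_{k+1}\le\tfrac49P_k<\tfrac12P_k.$$

(iii) Call $k$ *rising* if $\gamma_{k+1}>3\gamma_k$. Then $|y_k|>2\gamma_{k+1}/3$, so a rising index is not contracting. If $k$ is neither regular nor contracting, it violates the third condition in (3.1), so $k+1$ is rising.

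Consider a maximal block of consecutive irregular indices. By these two facts, once an index of the block is not contracting, no later index of the block is contracting. If the block ends with $u$ noncontracting indices, their successors are $u$ consecutive rising indices. Then $3^u\le\sqrt\kappa$ by (i), and so $u\le\log_2\kappa$.

(iv) Split $\{1,\dots,K-2\}$ after each regular index. This gives at most $n+1$ groups. By (iii), each group consists of contracting indices, possibly none, followed by at most $1+\log_2\kappa$ other indices. Over these other indices, $P$ grows by a total factor of at most $\kappa$, by (3.5).

Let $M$ be the number of contracting indices. Then

$$K-2\le M+(n+1)(1+\log_2\kappa),\qquad P_{K-1}\le2^{-M}\kappa^{n+1}P_1.$$

Finally, $P_1\le\sqrt{2\kappa L\delta_0}$ and $P_{K-1}\ge\sqrt{2\mu\varepsilon\delta_0}$. Hence $M\le(n+1)\log_2\kappa+\log_2(\kappa/\sqrt\varepsilon)$, which proves the lemma. □

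**Proof of Theorem 3.1.** We may assume $K\ge3$. By (2.3), all norms $\gamma_k$ lie between $\sqrt{2\mu\varepsilon\delta_0}$ and $\sqrt{2L\delta_0}$. This range is covered by at most $1+\log_2\sqrt{\kappa/\varepsilon}$ intervals $[\Gamma,2\Gamma)$. Lemma 3.2 gives

$$n\le C_1\sqrt\kappa\,\big(1+\log_2\sqrt{\kappa/\varepsilon}\,\big),$$

and Lemma 3.3 completes the proof. □

## 4 Lower bounds

We now construct a run that goes many times around a slowly shrinking hexagon. The idea of prescribing polygonal iterates first and fitting a function afterwards is taken from the nonconvex examples of Powell [16] and Dai [1]. Here the function must be uniformly convex with controlled constants.

We use the interpolation theorem of Taylor, Hendrickx and Glineur [18]. For a finite set of triples $(x_j,g_j,f_j)$, write

$$B_{lj}=f_j-f_l-g_l^T(x_j-x_l),\qquad\Delta x=x_j-x_l,\qquad\Delta g=g_j-g_l.$$

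For $0<\mu<L$, the theorem says that some function satisfying Assumption 1.2 has these values and gradients if and only if, for all $j,l$,

$$B_{lj}\ge\frac1{2(1-\mu/L)}\Big(\frac{|\Delta g|^2}L+\mu|\Delta x|^2-\frac{2\mu}L\Delta g^T\Delta x\Big).$$

Since $\Delta g^T\Delta x=B_{lj}+B_{jl}$, for $L\ge2\mu$ it is sufficient that

$$B_{lj}\ge|\Delta g|^2/L+\mu|\Delta x|^2\qquad\text{for all }j,l. \tag{4.1}$$

**Lemma 4.1.** *There is $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there are a function $F:\mathcal R^2\to\mathcal R$, satisfying Assumption 1.2 with $L=\sqrt\kappa$ and $\mu=1/\sqrt\kappa$, and a starting point of value $7$, such that:*

*(a) $\min F=F(0)=1/2$, and $F(x)\le7$ implies $|x|\le9$;*

*(b) the conjugate run with $d_0=-g_0$ satisfies $F(x_k)\ge0.98$ for $k\le10^{-4}\sqrt\kappa$.*

**Proof.** (i) *The data.* Identify $\mathcal R^2$ with the complex plane, with inner product $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. Put $\nu=100/\sqrt\kappa$, so that $L=100/\nu$ and $\mu=\nu/100$. All estimates below hold for $\nu$ smaller than an absolute constant. Define

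$$K=\Big\lfloor\frac1{100\nu}\Big\rfloor,\quad\omega=e^{\mathrm i\pi/3},\quad\theta=\frac\pi3+\nu^2,\quad\rho=2\cos\theta,\quad\alpha=\frac{e^{-\nu}-\cos\theta}{\sin\theta}.$$

Then $\ln\rho=-\sqrt3\,\nu^2+O(\nu^4)$ and $\alpha=1/\sqrt3+O(\nu)$. For $t\ge0$ let

$$X(t)=(1+\mathrm i\alpha)e^{(-\nu+\mathrm i\nu^2)t},\qquad G(t)=e^{(\ln\rho+\mathrm i\nu^2)t},\qquad\varphi(t)=1+\int_0^t\langle G,X'\rangle.$$

We prescribe the triples

$$x_j=\omega^jX(j),\qquad g_j=\omega^jG(j),\qquad f_j=\varphi(j),\qquad0\le j\le K,$$

together with a starting triple and a minimizing triple:

$$(x_{-1},g_{-1},f_{-1})=(1-6\mathrm i,\,-\mathrm i\tan\theta,\,7),\qquad(x_*,g_*,f_*)=(0,\,0,\,\tfrac12).$$

Let $h(t)=\langle G(t),X(t)\rangle=(\rho e^{-\nu})^t$. On $[0,K+1]$ we have

$$|G|\le1,\qquad|G'|\le3\nu^2,\qquad|X|\le2,\qquad|X'|\le2\nu,\qquad6\nu^2t\le\nu/10.$$

Since $(h-\varphi)'=\langle G',X\rangle$, it follows that on this interval

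$$|h-\varphi|\le\nu/10,\qquad\varphi\ge0.98,\qquad h(t)-h(t+1)\ge0.9\nu. \tag{4.2}$$

Moreover,

$$G(t)=1+O(\nu),\qquad X(t)=e^{-\nu t}(1+\mathrm i/\sqrt3)+O(\nu). \tag{4.3}$$

(ii) *The orthogonality conditions.* For $j\ge0$, both $x_j$ and $g_j$ rotate by the angle $\theta$ in each step. Hence

$$\langle g_{j+1},x_{j+1}-x_j\rangle=\rho\,h(j)\,(e^{-\nu}-\cos\theta-\alpha\sin\theta)=0.$$

The number $\zeta=\rho e^{\mathrm i\theta}$ satisfies $\zeta^2=\rho^2(\zeta-1)$, and $g_j=\zeta^j$. So $g_{j+2}=\rho^2y_j$, which gives $y_j\perp s_{j+1}$.

The first step $s_{-1}=\mathrm i(6+\alpha)$ is a positive multiple of $-g_{-1}$ and is orthogonal to $g_0=1$. Vector $y_{-1}=1+\mathrm i\tan\theta$ is parallel to $g_1$, hence orthogonal to $s_0$.

(iii) *Condition (4.1) for $0\le j,l\le K$ with $l\not\equiv j\pmod 6$.* The right side of (4.1) is at most $4/L+16\mu=\nu/5$. With $r=(l-j)\bmod6$ we have

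$$B_{lj}=\varphi(j)-\langle\omega^rG(l),X(j)\rangle+h(l)-\varphi(l).$$

Let $r=1$. By (ii), $\langle\omega G(j+1),X(j)\rangle=h(j+1)$. Replacing $G(j+1)$ by $G(l)$ changes this product by at most $6\nu^2(K+1)\le\nu/10$. So (4.2) gives $B_{lj}\ge0.9\nu-0.3\nu>\nu/5$.

Let $r\in\{2,3,4,5\}$. Then $\langle\omega^r,1+\mathrm i/\sqrt3\rangle\le0$. So (4.2) and (4.3) give $B_{lj}\ge0.98-O(\nu)$.

(iv) *Condition (4.1) for $0\le j,l\le K$ with $l\equiv j\pmod6$.* Now

$$B_{lj}=\int_l^j\!\!\int_l^t\langle G'(u),X'(t)\rangle\,du\,dt.$$

Here $G'(u)=\nu^2(-\sqrt3+\mathrm i+O(\nu))$ and $X'(t)=-\nu e^{-\nu t}(1+\mathrm i/\sqrt3+O(\nu))$. The integrand therefore equals $\nu^3e^{-\nu t}(2/\sqrt3+O(\nu))\ge\nu^3$. Thus $B_{lj}\ge\nu^3(j-l)^2/2$. The right side of (4.1) is at most $(9\nu^4/L+4\mu\nu^2)(j-l)^2$, which is no larger.

(v) *Condition (4.1) for the two additional triples.* The right side of (4.1) is $O(\nu)$. For $0\le j\le K$, relations (4.2) and (4.3) give

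$$B_{*,j}\ge0.48,\qquad B_{j,*}=\tfrac12+O(\nu),\qquad B_{j,-1}\ge7-\sqrt{37}-O(\nu),$$

$$B_{-1,j}=f_j-7+(6+\operatorname{Im}x_j)\tan\theta\ge-7+\sqrt3\,(6-2/\sqrt3)-O(\nu)>1.$$

Also $B_{*,-1}=6.5$ and $B_{-1,*}=6\tan\theta-6.5>1$. All these values are bounded away from zero, so (4.1) holds.

(vi) *Conclusion.* Let $F$ interpolate the data. Its minimizer is $0$, with value $1/2$. The tangent planes at $x_0,\dots,x_5$ give

$$F(x)\ge\big(\sqrt3/2-O(\nu)\big)|x|-O(\nu),$$

which proves (a).

By (ii) and uniform convexity, $g_j^Ts_j=-s_j^Ty_j<0$. So $x_{-1},x_0,\dots,x_K$ is a conjugate run starting with a steepest descent step, and by Lemma 2.2 it is the only one. Shifting the indices by one and noting that $K=\lfloor10^{-4}\sqrt\kappa\rfloor$, we obtain (b). □

**Theorem 4.1.** *Let $N\ge2$ and $\kappa\ge\kappa_0$. There are a function satisfying Assumption 1.2 with $L/\mu=\kappa$ and a starting point such that every span run satisfies*

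$$\delta_k\ge\delta_0/14\qquad\text{for all }k\le10^{-4}\sqrt\kappa.$$

**Proof.** Write $x=(u,v)\in\mathcal R^2\times\mathcal R^{N-2}$ and take $f(x)=F(u)+\mu|v|^2/2$. Start at the point of Lemma 4.1, with $v=0$. By induction, a span run stays in the plane $v=0$, and its first direction is $-g_0$. Lemma 4.1 gives $\delta_k/\delta_0\ge0.48/6.5>1/14$. □

Without uniform convexity the span condition is needed only for the first step.

**Theorem 4.2.** *Let $N\ge2$, $k\ge1$ and $L,R>0$. There are a function satisfying Assumption 1.1 and a starting point such that every conjugate run with $d_0=-g_0$ satisfies*

$$\delta_k\ge c\,LR^2/k.$$

**Proof.** Apply Lemma 4.1 with $\sqrt\kappa=\max(\sqrt{\kappa_0},10^4k)$, and take $f(u,v)=F(u)$. All gradients have zero $v$-component. So the $u$-components of any conjugate run for $f$ satisfy (2.1) for $F$, and they form the run of Lemma 4.1. Thus $\delta_k\ge0.48$, and Assumption 1.1 holds with the constants $\sqrt\kappa$ and $9$.

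Now replace $f$ by $af(9x/R)$, where $a=LR^2/(81\sqrt\kappa)$, and scale the starting point accordingly. This preserves (2.1) and gives the constants $L$ and $R$. The error becomes at least $0.48a\ge cLR^2/k$. □

Neither function depends on the method. Both theorems therefore hold also for randomized updates, for unlimited memory, and for updates chosen with complete knowledge of $f$.

## 5 Application to methods in $N$ variables

In this section we give two methods that match the orders in $k$ and $\kappa$ found above, the latter up to logarithmic factors. We describe them by their directions; Lemma 2.1 supplies the corresponding matrices in quasi-product form. Both stop if a zero gradient occurs.

**Algorithm 5.1** (Memoryless DFP method)

*Step 0: Initiation.* Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

*Step 1: Line search.* Obtain $x_{k+1}$ by minimizing $f$ from $x_k$ along $d_k$.

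*Step 2: Direction vector.* Compute $d_{k+1}$ by (2.4), increase $k$ by one and return to Step 1.

**Theorem 5.1.** *Under Assumption 1.1, if the line minimizers exist, Algorithm 5.1 satisfies $\delta_k\le2LR^2/k$ for $k\ge1$. Under Assumption 1.2 it satisfies $\delta_k\le(1-1/\kappa)^k\delta_0$.*

**Proof.** (i) We may assume $g_k\ne0$. Put $q_j=|y_j|^2/\gamma_j^2$. By (2.5) and $\chi_0=1$, we have $\prod_{j<k}q_j\ge1/\chi_k^2\ge1$. The inequality between the arithmetic and geometric means gives $\sum_{j<k}q_j\ge k$.

(ii) Under Assumption 1.1 we have $\delta_j\le R\gamma_j$. Then (2.2) gives

$$\frac1{\delta_{j+1}}-\frac1{\delta_j}\ge\frac{D_j}{\delta_j^2}\ge\frac{q_j}{2LR^2}.$$

Summation proves the first bound.

(iii) Under Assumption 1.2, relations (2.2) and (2.3) give $0<\delta_{j+1}/\delta_j\le1-q_j/\kappa$. The same inequality between means proves the second bound. □

The second method combines Theorem 3.1 with the centre of gravity method of Levin [11] and Newman [14]. It aims at a target $z$ and restores conjugacy by the projection $V_{k-1}$. As long as the target is unchanged, the iterates stay in one plane.

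**Algorithm 5.2** (Conjugate steps towards a centre)

*Data:* Constants $\mu$, $L$ and accuracy $\varepsilon\in(0,1)$. Put $\alpha=\sqrt{\varepsilon/32}\,/\kappa$, and let $\bar n$ be the least integer with $(1-1/e)^{\bar n}<\alpha^N$.

*Step 0: Initiation.* Choose $x_0$. Set $r=2\gamma_0/\mu$, $\tau=\varepsilon\gamma_0^2/(4L)$ and $\Omega=\Omega_0=\{x:|x-x_0|\le r\}$. Obtain $x_1$ by an exact steepest descent step and set $k=1$.

*Step 1: Cut.* Let $z$ be the centre of gravity of $\Omega$. If $g_k^T(x_k-z)>\tau$, go to Step 2. Otherwise replace $\Omega$ by $\{x\in\Omega:g_k^T(x-z)\le0\}$. Stop if $\bar n$ cuts have been made; otherwise repeat Step 1.

*Step 2: Direction vector.* Set $d_k=V_{k-1}(z-x_k)$.

*Step 3: Line search.* Obtain $x_{k+1}$ by minimizing $f$ from $x_k$ along $d_k$, increase $k$ by one and return to Step 1.

**Theorem 5.2.** *Under Assumption 1.2, Algorithm 5.2 generates a span run. It stops with $\delta_k\le\varepsilon\delta_0$ after at most*

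$$C\,N\sqrt\kappa\,\log(2\kappa)\,\log^2(2\kappa/\varepsilon)$$

*iterations.*

**Proof.** (i) *The run.* We have $y_{k-1}^TV_{k-1}=0$ and $g_k^TV_{k-1}=g_k^T$. So $y_{k-1}^Td_k=0$ and $g_k^Td_k=g_k^T(z-x_k)<0$, which gives (2.1).

Set $\Omega$ is invariant under reflection in the affine space $x_0+\operatorname{span}\{g_0,\dots,g_k\}$. Its centre of gravity therefore lies in this space, and the span property follows by induction. By uniform convexity, the level set $\{f\le f_0\}$ lies in $\Omega_0$. Hence so do all iterates and the minimizer $x^*$.

(ii) *Accuracy.* By Grünbaum's theorem [8], a hyperplane through the centre of gravity of a convex body leaves at most the fraction $1-1/e$ of the volume on either side. After $\bar n$ cuts, some point $u$ of the set $x^*+\alpha(\Omega_0-x^*)\subset\Omega_0$ has therefore been removed. Since $|u-x^*|\le2\alpha r$, we have

$$f(u)-f^*\le2L\alpha^2r^2=\tau.$$

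Suppose that $u$ was removed at the iterate $x_j$ with centre $z$. Then

$$f(u)\ge f_j+g_j^T(u-z)+g_j^T(z-x_j)>f_j-\tau.$$

Hence $\delta_j<2\tau\le\varepsilon\delta_0$ by (2.3). Later function values are no larger.

(iii) *Iterations between two cuts.* Let iterations $i,\dots,j$ use the same centre $z$. Since $g_i^Ts_{i-1}=0$ and $g_i^T(z-x_i)<0$, the set

$$\Pi=x_i+\operatorname{span}\{s_{i-1},\,z-x_i\}$$

is a plane. Each $d_k$ is a combination of $s_{k-1}$ and $z-x_k$, so $x_i,\dots,x_j\in\Pi$ by induction.

The restriction $\tilde f$ of $f$ to $\Pi$ satisfies Assumption 1.2 with the same constants. Conditions (2.1) involve only inner products with vectors parallel to $\Pi$. Thus $x_i,\dots,x_j$ is a conjugate run for $\tilde f$.

From $g_j^T(x_j-z)>\tau$ and $|x_j-z|\le2r$ we get $|\nabla\tilde f(x_j)|>\tau/(2r)$. By (2.3),

$$\tilde f(x_j)-\min\tilde f\ge\frac{\tau^2}{8Lr^2},\qquad\tilde f(x_i)-\min\tilde f\le\delta_0\le\frac{\gamma_0^2}{2\mu}.$$

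The ratio of these two bounds is $\varepsilon^2/(256\kappa^3)$. Theorem 3.1 with this accuracy gives

$$j-i+1=O\big(\sqrt\kappa\log(2\kappa)\log(2\kappa/\varepsilon)\big).$$

There are at most $\bar n=O(N\log(2\kappa/\varepsilon))$ centres, which completes the proof. □

If the factor $V_{k-1}$ is omitted in Step 2, then $z$ lies on the search line and every iteration is followed by a cut. The method then needs only $O(N\log(2\kappa/\varepsilon))$ exact line searches, and its steps still lie in the span of the gradients. For such methods in fixed dimension, Theorems 4.1 and 5.2 thus show that the quasi-Newton condition alone raises the optimal dependence on $\kappa$ from at most logarithmic to $\kappa^{1/2+o(1)}$.

## 6 Concluding remarks

The scope of the results is limited in the following ways.

- All theorems concern exact line searches. In the hexagonal part of the run of Lemma 4.1 we have $D_k/b_k=O(1/\sqrt\kappa)$. For large $\kappa$ these steps violate the sufficient decrease condition with any fixed constant, so we make no claim about Wolfe line searches.
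- For uniformly convex functions the upper and lower bounds agree in the exponent of $\kappa$. We have not determined the exact logarithmic factors.
- Algorithm 5.2 serves to establish an iteration bound. It is not an LM method, and its arithmetic cost is high. Because of the factor $N$, Theorem 5.2 does not determine the optimal exponent of $\kappa$ uniformly in the dimension. For span runs, Theorems 4.1 and 5.1 place that exponent between $1/2$ and $1$.
- The bounds use no continuity of the Hessian. They are compatible with the eventual superlinear convergence of the BFGS method on smoother functions, see [3], [7].
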